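# Temperature Ladders: When Does Reference Policy Programming Search Efficiently?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially Observable Reference Policy Programming (PORPP) is an online POMDP solver whose exploration comes entirely from a softmax over accumulated preferences. This paper asks which temperatures make its tree search efficient. Let the temperatures of adjacent levels differ by a factor of at most $\Lambda$. At depth $D\ge2$, we prove that the best worst-case loss after $n$ simulations is
$$\exp\big(-\Theta(\min\{\Lambda\log^{(D-1)}n,\ \log n\})\big),$$
where $\log^{(k)}$ is the $k$-fold logarithm. From depth three onwards, no single temperature gives a polynomial rate, while a ratio of order $\log n/\log^{(D-1)}n$ already gives $n^{-1/2+o(1)}$. We trace the obstruction to one line of the backup. Once that line is changed, $O(\varepsilon^{-2}\log(1/\delta))$ simulations give an $\varepsilon$-optimal action with probability $1-\delta$. This is the optimal order, and it needs no bonuses, importance weights or forced exploration.

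## 1 Introduction

An online solver for a Partially Observable Markov Decision Process (POMDP) must divide a limited number of simulations among exponentially many futures. PORPP [Kim and Kurniawati, 2025] does this in a simple way. Each history keeps a preference for each action, samples an action from their softmax, and adds an estimated advantage to the preference of the sampled action.

Kim and Kurniawati bound the loss of an underlying iterative scheme by a term of order $k^{-1/2}$, plus a discretisation error, after $k$ passes over the relevant belief-action pairs. The tree search, however, makes no passes. An action that looks poor is seldom sampled, so the estimate that made it look poor is seldom corrected. The parameter governing this feedback is the temperature.

This paper asks whether the temperature can be chosen so that the search itself converges at the square-root rate. We allow one temperature per level, and call such a choice a *ladder*. Our contributions are:

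- a finite-time, gap-free guarantee for the search, including its particle beliefs, for every steepness of the ladder (Theorem 1);
- a one-line change to the backup that gives the optimal order in accuracy and confidence (Theorem 2);
- a deterministic problem that defeats all ladders of a given steepness (Theorem 3);
- the resulting trade-off between steepness and loss, with matching upper and lower bounds (Theorem 4).

## 2 Background and Related Work

### 2.1 POMDP Preliminaries

Consider a POMDP with countable state space, action set $\mathcal A$ of size $K\ge2$, finite observation set $\mathcal O$, initial belief $b_0$ and discount $\gamma\in(0,1)$. Put $B=K|\mathcal O|$, and scale the rewards so that $|R(s,a)|\le1-\gamma$.

For a history $h$, let $P(h)$ be the probability of its observations given its actions. We only consider histories with $P(h)>0$, and write $b_h$ for the exact belief. The search stops at depth $D$ and applies a value heuristic $v(h,s)\in[-1,1]$. Thus $V^*(h)=\sum_s b_h(s)v(h,s)$ at depth $D$, and at smaller depths
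$$Q^*(h,a)=R(b_h,a)+\gamma\sum_oP(o\mid h,a)V^*(hao),\qquad V^*(h)=\max_aQ^*(h,a).$$
A history of length $d$ has *height* $D-d$. If the planner recommends $\hat a_n$ at the root $h_0$ after $n$ simulations, its loss is
$$\mathrm{Loss}_n=V^*(h_0)-Q^*(h_0,\hat a_n).$$
The loss in the infinite-horizon problem exceeds this by at most $4\gamma^D$. We write $\exp^{(k)}$ and $\log^{(k)}$ for $k$-fold iterates.

### 2.2 KL-Penalised Planning

PORPP combines Dynamic Policy Programming [Azar et al., 2012] with reference-based POMDPs [Kim et al., 2023]. Hoerger et al. [2025] build a vectorised solver on it. Liang et al. [2026] analyse a sparse-sampling planner that converges to the KL-penalised optimum. We know of no previous bound on the loss of PORPP in terms of its number of simulations.

### 2.3 Exploration in Tree Search

Coquelin and Munos [2007] introduced a chain on which UCT needs a tower of exponentials of simulations. Orseau and Munos [2024] repaired the argument for bounded rewards, obtaining height $D-O(\log D)$ for the standard exploration constant. Delays also compound along a chain in the lower bound of Li et al. [2023] for softmax policy gradient. Our hard problem is a variant of the Coquelin–Munos chain. The resulting bound holds for all ladders of a given steepness at once, and is matched by an upper bound throughout the range from towers to polynomials.

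Existing polynomial guarantees use depth-dependent confidence bonuses [Shah et al., 2022; Kong and Indelman, 2026]. Analyses of Boltzmann search mix in uniform exploration [Xiao et al., 2019; Painter et al., 2023]. The search studied here has neither.

Several of our ideas have precedents. Letting later decisions learn first underlies two-timescale approximation [Borkar, 1997] and dynamic policy gradient [Klein et al., 2024]. Uniform averaging of old targets is known to slow Q-learning [Even-Dar and Mansour, 2003]. Like Kong and Indelman, we propagate particle errors down the tree and value errors up it.

## 3 Temperature Ladders

### 3.1 The Tree Search

We study Algorithm 2 of Kim and Kurniawati, started from an empty tree, with primitive actions and with all $K$ actions present when a node is created. That algorithm does not specify initial preferences. We take $\Psi_0(a)=\eta^{-1}\log(1/K)$, which encodes the uniform reference policy and value zero. As in their paper, $\eta$ is called the temperature, although a larger $\eta$ is greedier.

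After $t$ visits, a node has value and policy
$$V_t=\frac1\eta\log\sum_ae^{\eta\Psi_t(a)},\qquad \pi_t(a)=e^{\eta(\Psi_t(a)-V_t)}.$$
The $t$-th visit to $h$ proceeds as follows.

1. Add the incoming state to the node's particles and draw $a_t\sim\pi_{t-1}$.
2. Draw $s$ uniformly from the particles (from $b_0$ at the root), generate $(s',o)$, and visit $ha_to$ with state $s'$. A node at depth $D$ returns its heuristic value.
3. Form a target $q_t$, set $\Psi_t(a_t)=\Psi_{t-1}(a_t)+q_t-V_{t-1}$, and return $V_t$.

Suppose that this is the $k$-th selection of $a$ at $h$. Let $\bar R_k$ be the mean reward of these selections, and let $N_k(o)$ of them have produced $o$. PORPP uses the *averaged* target
$$q=\bar R_k+\frac\gamma k\sum_o\sum_{i=1}^{N_k(o)}V_i^{hao}.\tag{1}$$
At height one, the sampled heuristic values replace the $V_i^{hao}$. The recommendation $\hat a_n$ maximises $\Psi_n$ at the root, with ties broken in a fixed order.

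A *ladder* assigns a temperature $\eta_j>0$ to height $j$, fixed throughout the run. It has *steepness at most $\Lambda$* if $\eta_j\le\Lambda\eta_{j+1}$ for all $j<D$. A single temperature has steepness one.

Our analysis starts from the weights $w_t(a)=e^{\eta\Psi_t(a)}$ and their sum $W_t=e^{\eta V_t}$. With $p_t=\pi_{t-1}(a_t)$, the update becomes
$$w_t(a_t)=\frac{w_{t-1}(a_t)\,e^{\eta q_t}}{W_{t-1}},\qquad W_t=(1-p_t)W_{t-1}+p_te^{\eta q_t}.\tag{2}$$
In particular, $V_t$ lies between $V_{t-1}$ and $q_t$, so all values and targets stay in $[-1,1]$.

### 3.2 Averaged Backups

**Theorem 1.** *Let $\varepsilon,\delta\in(0,\frac12]$ and $\Lambda\ge1$. There is a ladder $\eta_j=\eta_1\Lambda^{1-j}$, with $\eta_1$ depending only on $\varepsilon,\delta,K,|\mathcal O|,D$, such that with probability at least $1-\delta$ we have $\mathrm{Loss}_n\le\varepsilon$ for all*
$$n\ \ge\ C\Lambda^{D-1}\,\frac{\log(1/\delta)}{\varepsilon^2}\,\exp^{(D-1)}\!\Big(C+\frac{C\log(1/\varepsilon)}{\Lambda}\Big).\tag{3}$$
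*Here $C$ depends only on $B$ and $D$. Moreover, there is an absolute constant $\kappa$ such that, if $\Lambda\ge B^\kappa(D+\log(1/\varepsilon))$, then (3) can be replaced by*
$$n\ \ge\ B^{\kappa D}\Lambda^{D-1}\,\frac{\log(1/\delta)}{\varepsilon^2}.\tag{4}$$

*Proof.* See Supplementary Material, Sect. C.

Informally, suppose that the values returned by a child have total error $G$. The average (1) turns this into an error of about $G/k$ in the $k$-th target. These errors sum to about $G\log(1/\varepsilon)$ before they fall below $\varepsilon$. The parent adds them to a preference and then exponentiates it, so its own total error is about
$$\eta^{-1}\exp\big(\eta\,G\log(1/\varepsilon)\big).$$
A steep ladder keeps this exponent bounded at every level.

### 3.3 Refreshed Backups

The asynchronous scheme of Kim and Kurniawati evaluates all sampled successors with the *current* preferences. Above height one, this corresponds to the *refreshed* target
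$$q=\bar R_k+\gamma\sum_o\frac{N_k(o)}k\,V^{hao}_{N_k(o)},\tag{5}$$
which Hoerger et al. also use in their batched solver. Line 20 of the PORPP pseudocode computes (1) instead. To obtain (5), it suffices for a node to return $tV_t-(t-1)V_{t-1}$ in place of $V_t$.

**Theorem 2.** *With refreshed backups, Theorem 1 holds with the term $C\log(1/\varepsilon)/\Lambda$ deleted from (3), and (4) suffices whenever $\Lambda\ge B^\kappa$.*

*Proof.* See Supplementary Material, Sect. C.

The order $\varepsilon^{-2}\log(1/\delta)$ is necessary even for two-armed bandits [Mannor and Tsitsiklis, 2004]. Refreshed backups attain it with a single temperature, and a ladder of constant steepness makes the dependence on depth singly exponential.

### 3.4 Large Action Spaces

The proofs do not require different nodes to have the same actions. Suppose that the action space is arbitrary and that each node draws $K$ independent candidates from a reference policy $\pi_0(\cdot\mid h)$. Suppose also that each draw is $\varepsilon/D$-optimal at $h$ with probability at least $p$.

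Choose $K$ with $B^D(1-p)^K\le\delta$, so that $K$ is $D/p$ up to logarithmic factors. With probability at least $1-\delta$, every node receives such a candidate, and restricting to the candidates costs at most $\varepsilon$. Conditioning on the candidates, both theorems give loss at most $2\varepsilon$ with probability at least $1-2\delta$. This loss is measured against the unpenalised optimum, and the budget does not depend on the size of the action space.

## 4 Limits of Tuning

### 4.1 Problem Scenario

**Chain of Near Ties.** Fix an integer $J\ge2$ and set
$$g_0=0,\qquad g_1=1-\gamma,\qquad g_{j+1}=\frac{\gamma g_j}{64J}\quad(j\ge1).$$
The states are $D,D-1,\dots,0$, the agent starts in $D$, and there is one observation. State $0$ is absorbing with reward zero. In state $j\ge1$, the action *stop* leads to state $0$ with reward zero. The action *go* leads to $j-1$ with reward $g_j-\gamma g_{j-1}$. We label the actions so that *stop* wins ties.

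The zero heuristic is exact at depth $D$. In state $j$, *go* is optimal and *stop* loses $g_j$.

**Theorem 3.** *Let $D\ge2$ and $\Lambda\ge1$, and suppose that $\chi:=\gamma\log J/(768\Lambda)\ge56$. Run the search on this chain with averaged backups and any ladder of steepness at most $\Lambda$. With probability at least $1/18$,*
$$\mathrm{Loss}_n=(1-\gamma)\Big(\frac{\gamma}{64J}\Big)^{D-1}\quad\text{for all }n\le\exp^{(D-1)}(\chi).$$

*Proof.* See Supplementary Material, Sect. D.

The temperatures here can have any size, and can be chosen with full knowledge of the problem and the budget.

### 4.2 Results and Discussion

Fix $\gamma,K,|\mathcal O|$ and $D\ge2$. For a given ladder, take the supremum of $\mathbb E[\mathrm{Loss}_n]$ under averaged backups, over all problems and heuristics with at most these numbers of actions and observations. Let $\mathcal R_n(\Lambda)$ be the infimum of this quantity over ladders of steepness at most $\Lambda$. Put $\Lambda_n=\log n/\log^{(D-1)}n$.

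**Theorem 4.** *There are $c,C,n_0>0$, depending only on $\gamma,K,|\mathcal O|,D$, such that for all $n\ge n_0$ and $\Lambda\ge1$,*
$$c\min\{\Lambda\log^{(D-1)}n,\log n\}\ \le\ \log\frac1{\mathcal R_n(\Lambda)}\ \le\ C\min\{\Lambda\log^{(D-1)}n,\log n\}.$$
*If $D\ge3$ and $\Lambda\ge C\Lambda_n$, then $\mathcal R_n(\Lambda)=n^{-1/2+o(1)}$.*

*Proof.* See Supplementary Material, Sect. E.

| Backup | Steepness | Best worst-case expected loss |
|---|---|---|
| Averaged | any constant | $(\log^{(D-2)}n)^{-\Theta(1)}$ |
| Averaged | $o(\Lambda_n)$ | $n^{-o(1)}$ |
| Averaged | at least $C\Lambda_n$ | $n^{-1/2+o(1)}$ |
| Refreshed | one | $O(\sqrt{\log n/n})$ |

*Table 1: Rates at a fixed depth $D\ge3$. The last row is Theorem 2 with $\delta=\varepsilon$.*

The first and last rows show that (1) and (5) are not interchangeable. At depth three with one optimally tuned temperature, the former gives an inverse power of $\log n$, while the latter gives essentially $n^{-1/2}$. These are worst-case statements, and they do not conflict with the good performance reported for PORPP with informative macro actions.

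## 5 Summary

This paper determines, up to constants in the exponent, how the worst-case loss of PORPP depends on the steepness of its temperature ladder. From depth three onwards, a ratio of order $\log n/\log^{(D-1)}n$ between levels is necessary and sufficient for a polynomial rate. Refreshing the backup removes the need for a growing ratio.

The constants are not optimised, the ladders depend on the target accuracy, and we report no experiments. Temperatures that change during a run, progressive widening and continuous observations remain to be analysed.

## Supplementary Material

In Sects. A and B, $C$ denotes an absolute constant that may change from line to line. The *excess* of a sequence over a tolerance $\xi$ is
$$\Sigma_\xi(u)=\sum_k(|u_k|-\xi)^+.$$
It satisfies $\Sigma_{\xi+\xi'}(|u|+|u'|)\le\Sigma_\xi(u)+\Sigma_{\xi'}(u')$.

Let $Y_t\in[0,b]$ be adapted, and let $\bar Y_t$ be its conditional mean given the past. Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-\lambda}$:
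$$\sum_{t\le n}\bar Y_t\le2\sum_{t\le n}Y_t+2b\lambda,\qquad \sum_{t\le n}Y_t\le2\sum_{t\le n}\bar Y_t+b\lambda.\tag{6}$$
These standard bounds follow from Ville's maximal inequality for nonnegative supermartingales, using $e^{-y}\le1-y/2$ and $e^y\le1+2y$ on $[0,1]$.

### A A Single Node

Here a node has $\eta\le1$ and follows (2) with arbitrary adapted targets in $[-1,1]$.

**Lemma 1.** *Fix $\theta\in[-1,1]$ and a partition $\mathcal A=\mathcal A^+\cup\mathcal A^-$. Put $\nu_t=(\theta-q_t)^+$ if $a_t\in\mathcal A^+$, and $\nu_t=(q_t-\theta)^+$ otherwise. With probability at least $1-e^{-\lambda}$,*
$$\sum_{t\ge0}\Big[\pi_t(\mathcal A^+)^2(\theta-V_t)^++\pi_t(\mathcal A^-)^2(V_t-\theta)^+\Big]\le CK\Big(\frac1\eta+\lambda+\sum_t\nu_t\Big).\tag{7}$$

*Proof.* Let $x_t$ and $z_t$ be the total weights of $\mathcal A^+$ and $\mathcal A^-$, and let $c=e^{\eta\theta}$. Define the potential
$$\Phi_t=\min\{x_t,c-z_t\}=c-z_t-(c-W_t)^+=x_t-(W_t-c)^+.$$
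It lies in $[-e,e]$. If $a_t\in\mathcal A^+$, then $z$ is unchanged, so (2) and convexity give
$$\Phi_t-\Phi_{t-1}\ge p_t(c-W_{t-1})^+-(c-e^{\eta q_t})^+.$$
Otherwise $x$ is unchanged, and
$$\Phi_t-\Phi_{t-1}\ge p_t(W_{t-1}-c)^+-(e^{\eta q_t}-c)^+.$$
Let $Y_t=p_t(\theta-V_{t-1})^+$ in the first case and $Y_t=p_t(V_{t-1}-\theta)^+$ in the second. The derivative of $e^{\eta y}$ on $[-1,1]$ lies in $[\eta/e,e\eta]$. Summing over $t$ therefore gives
$$\sum_tY_t\le2e^2/\eta+e^2\sum_t\nu_t.$$
By Cauchy–Schwarz, $\bar Y_{t+1}$ is at least $1/K$ times the $t$-th summand in (7). Apply (6). ∎

**Lemma 2.** *Fix $Q_a\in[-1,1]$, $V^*=\max_aQ_a$, $\xi>0$ and $E\ge\lambda\ge1$. For an absolute constant $C_0\ge1$, put*
$$G=K^6e^{C_0(1+\eta E)}/\eta.$$
*Outside an event of probability at most $(2K+3)e^{-\lambda}$, the condition $\sum_t(|q_t-Q_{a_t}|-\xi)^+\le E$ implies:*

*(a) $\sum_{t\ge0}(|V_t-V^*|-2K\xi)^+\le G$;*

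*(b) for every $n\ge1$, every maximiser $a$ of $\Psi_n$ satisfies $V^*-Q_a\le2K\xi+G/n$.*

*Proof.* Put $\sigma=1+\eta E$. We use Lemma 1 twice and (6) a further $2K+1$ times.

*Overestimation.* Lemma 1 with $\mathcal A^-=\mathcal A$ and threshold $V^*+\xi$ gives
$$\sum_t(V_t-V^*-\xi)^+\le CK\sigma/\eta.$$
If the threshold exceeds $1$, the sum is zero.

*Underestimation.* Consider the $K$ numbers $\theta=V^*-(2i+1)\xi$ with $0\le i<K$. The intervals $(\theta-\xi,\theta+\xi)$ are disjoint and omit $V^*$, so one of them contains no $Q_a$. Fix that $\theta$. If $\theta<-1$, the remaining claims are trivial. Otherwise let $\mathcal A^+=\{a:Q_a\ge\theta+\xi\}$, which is nonempty. Then $\sum_t\nu_t\le E$, so the left side of (7) is at most $CK\sigma/\eta$.

We show that $\mathcal A^+$ never becomes too unlikely. Let
$$Y_t=\mathbf 1\{a_t\in\mathcal A^+,\ \pi_{t-1}(\mathcal A^+)\le1/K\}\,(V_{t-1}-\theta)^+.$$
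When $\pi(\mathcal A^+)\le1/K$, we have $\pi(\mathcal A^+)\le4\pi(\mathcal A^-)^2/K$. Hence (7) gives $\sum_t\bar Y_t\le C\sigma/\eta$, and (6) gives $\sum_tY_t\le C\sigma/\eta$.

The weight $x_t$ of $\mathcal A^+$ starts at or above $1/K$, and one step lowers $\log x$ by at most $2$. When $x_{t-1}\le1/(eK)$, we have $\pi_{t-1}(\mathcal A^+)\le1/K$, and the step lowers $\log x$ by at most $\eta(Y_t+\nu_t)$. Summing from the last time that $x$ exceeded $1/(eK)$ gives $\pi_t(\mathcal A^+)\ge e^{-C\sigma}/K$ for all $t$. Now (7) yields
$$\sum_t(\theta-V_t)^+\le G_0:=K^3e^{C\sigma}/\eta.$$
This proves (a).

*The recommendation.* Let $a$ maximise $\Psi_n$. We may assume that $\Delta:=\theta-\xi-Q_a>0$. Each selection of $a$ changes $\log w(a)$ by at most
$$\eta\big[-\Delta+(|q_t-Q_a|-\xi)^++(\theta-V_{t-1})^+\big].\tag{8}$$
We have $w_n(a)\ge1/(eK)=w_0(a)/e$. The number $N$ of selections of $a$ by time $n$ therefore satisfies
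$$\Delta N\le1/\eta+E+G_0\le2G_0.$$

Put $\rho=1/(\eta G_0)<1/K$ and
$$Y'_t=\mathbf 1\{a_t=a,\ \pi_{t-1}(a)\le\rho\}\,(\theta-V_{t-1})^+.$$
Then $\sum_t\bar Y_t'\le1/\eta$, so (6) gives $\sum_tY'_t\le2\sigma/\eta$. By (8), the steps that start with $w(a)\le\rho/e$ raise $\log w(a)$ by at most $3\sigma$ in total. Since $w_n(a)>\rho/e$, it follows that $\pi_t(a)\ge\rho e^{-5\sigma}$ for all $t\le n$.

Applying (6) to $\mathbf 1\{a_t=a\}$ gives $n\rho e^{-5\sigma}\le2N+2\lambda$. Multiplying by $\Delta\le2$, we obtain $\Delta n\le8G_0e^{5\sigma}/\rho\le G$ for $C_0$ large enough. This proves (b). ∎

### B Particle Beliefs

Fix a node $h$ and an action $a$. Let $\omega_k=(s,s',o)$ be the transition at the $k$-th selection of $a$ at $h$, and let $\mathcal G_{k-1}$ contain everything before that state $s$ is drawn. For a bounded function $F$, let $\mu(F)$ be its mean when $s\sim b_h$. Define
$$u_k(F)=\frac1k\sum_{l\le k}F(\omega_l)-\mu(F),\qquad \beta_k(F)=\mathbb E[F(\omega_k)\mid\mathcal G_{k-1}]-\mu(F).$$

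**Lemma 3.** *Almost surely every action is selected infinitely often at every node. There is an absolute constant $C_1\ge1$ such that, for $|F|\le1$, $\xi>0$ and $\lambda\ge1$, with probability at least $1-2e^{-\lambda}$,*
$$\Sigma_{\xi/P(h)}\big(|u(F)|+|\beta(F)|\big)\le C_1^D\lambda/\xi.$$

*Proof.* For real $m,k>0$, let $\phi_m(k)=\max\{1,(m/k)^{2/3}\}$. For a sequence, put $\|u\|_m=\sup_k|u_k|/\phi_m(k)$. The function $\phi_m$ is nonincreasing, $k\phi_m(k)$ is nondecreasing, and $\int_0^k\phi_m\le3k\phi_m(k)$. In particular, taking running averages increases $\|\cdot\|_m$ by a factor of at most $3$.

We use the sub-Gaussian norm $\|Z\|_\psi=\inf\{c>0:\mathbb Ee^{Z^2/c^2}\le2\}$. Write
$$u_k=\frac{M_k}k+\frac1k\sum_{l\le k}\beta_l,\tag{9}$$
where $M$ is a martingale whose increments have conditional range at most $2$. Hoeffding's lemma and Ville's inequality give
$$\Pr(\exists k\ge k_0:|M_k|\ge yk)\le2e^{-k_0y^2/2}.$$
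Apply this to $k\ge m/2$ and to each block $m2^{-i-1}\le k<m2^{-i}$ with $i\ge1$. We get
$$\Pr\big(\|(M_k/k)\|_m>y\big)\le2\sum_{i\ge0}\exp(-my^22^{i/3}/4).$$
So $\|(M_k/k)\|_m$ has sub-Gaussian norm at most $\alpha_0/\sqrt m$, with $\alpha_0$ absolute.

We prove the following by induction on the depth $d$ of $h$, with $\alpha_d=13^d\alpha_0$. The node is visited infinitely often, and for all $m>0$ and $|F|\le1$,
$$\big\|P(h)\|u(F)\|_{P(h)m}\big\|_\psi\le\frac{\alpha_d}{\sqrt m},\qquad\big\|P(h)\|\beta(F)\|_{P(h)m}\big\|_\psi\le\frac{\alpha_d}{\sqrt m}.\tag{10}$$
An unselected action keeps its weight, so its probability stays bounded below until it is next selected. Hence every action at an infinitely visited node is selected infinitely often. At the root $\beta=0$, and (10) follows from the martingale bound.

Assume (10) at $h$. Letting $m\to\infty$ shows that $u_k(\mathbf 1_o)\to0$ almost surely, where $\mathbf 1_o$ indicates observation $o$. Thus each child $h'=hao$ with $p=P(o\mid h,a)>0$ is visited infinitely often.

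For $|f|\le1$, let $X_i(f)$ be the mean of $f$ over the first $i$ particles of $h'$, minus its mean $b_{h'}f$ under the exact belief. Set $\tilde F=\mathbf 1_o\cdot(f(s')-b_{h'}f)$, so that $|\tilde F|\le2$ and $\mu(\tilde F)=0$. If particle $i$ arrives at selection $k$, then
$$u_k(\tilde F)=\frac ikX_i(f),\qquad u_k(\mathbf 1_o)=\frac ik-p.$$
Put $m'=P(h)m$.

- If $k\le i/p$, monotonicity of $k\phi_{m'}(k)$ gives $p|X_i|\le\phi_{m'}(i/p)\|u(\tilde F)\|_{m'}$.
- If $k>i/p$, then $p|X_i|\le|u_k(\tilde F)|+2|u_k(\mathbf 1_o)|$ and $\phi_{m'}(k)\le\phi_{m'}(i/p)$.

Since $\phi_{m'}(i/p)=\phi_{pm'}(i)$, the two cases give
$$p\|X(f)\|_{pm'}\le\|u(\tilde F)\|_{m'}+2\|u(\mathbf 1_o)\|_{m'}.$$
Hence $P(h')\|X(f)\|_{P(h')m}$ has sub-Gaussian norm at most $4\alpha_d/\sqrt m$.

For an action at $h'$, we have $\beta_k(F)=X_{t_k}(f)$, where $f(s)=\mathbb E[F\mid s]$ and $t_k\ge k$ is the visit at which its $k$-th selection occurs. So $\beta$ obeys the same bound as $X$. By (9), $u$ obeys it with constant $\alpha_0+12\alpha_d\le\alpha_{d+1}$. This proves (10).

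Finally take $m=4\alpha_D^2\lambda/\xi^2$. With probability at least $1-2e^{-\lambda}$, we have $|u_k|+|\beta_k|\le\xi\phi_{P(h)m}(k)/P(h)$ for all $k$. Only $k\le P(h)m$ contribute to the excess, which is then at most $3\xi m$. ∎

### C Proofs of Theorems 1 and 2

Set
$$\xi=\frac{\varepsilon}{2(12B)^D},\quad \xi_j=(12B)^j\xi,\quad \lambda=\log\frac{9B^{D+1}}\delta,\quad M=\frac{C_1^D\lambda}\xi,\quad \eta_j=\frac{\Lambda^{1-j}}{KM}.$$
Let $\ell=\log(1/\xi)$ for averaged backups and $\ell=2$ for refreshed backups. Define
$$E_1=KM,\qquad G_j=K^6e^{C_0(1+\eta_jE_j)}/\eta_j,\qquad E_{j+1}=6B\ell G_j.$$
Note that $\eta_j\le1$, $\ell\ge1$ and $G_j\ge M\ge\lambda$.

Let $F=R(s,a)+\gamma V^*(hao)$, with $v(hao,s')$ in place of $V^*(hao)$ at height one. Then $|F|\le1$ and $\mu(F)=Q^*(h,a)$. We apply:

- Lemma 3 to $F$ and each $\mathbf 1_o$, at every pair $(h,a)$;
- Lemma 2 at every node of height $j$, with $Q_a=Q^*(h,a)$, tolerance $6|\mathcal O|\xi_{j-1}/P(h)$ and $E=E_j$;
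- for refreshed backups, one instance of (6) per child, specified below.

There are at most $B^D$ nodes of positive height, each with failure probability at most $9Be^{-\lambda}$. So all these statements hold with probability at least $1-\delta$.

We verify the hypothesis of Lemma 2 by induction on height. At height one, the $k$-th target of an action has error $u_k(F)$, and the hypothesis follows from Lemma 3.

Let $h$ have height $j+1$ and fix $a$. For each child put
$$d_i=\big(|V_i^{hao}-V^*(hao)|-\xi_j/P(hao)\big)^+\in[0,2].$$
By induction and Lemma 2(a), $\sum_{i\ge0}d_i\le G_j$. The error of the $k$-th target of $a$ is at most $|u_k(F)|$ plus one term for each $o$. Write $p=P(o\mid h,a)$ and $N_k=N_k(o)$, so that $N_k/k=p+u_k(\mathbf 1_o)$.

*Averaged backups.* Each value error is at most $\min\{2,\xi_j/P(hao)\}+d_i$. The term for $o$ is therefore at most
$$\frac1k\sum_{i=1}^{N_k}|V_i^{hao}-V^*(hao)|\le\frac{\xi_j}{P(h)}+2|u_k(\mathbf 1_o)|+\min\Big\{2,\frac{G_j}k\Big\}.$$
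The excess of the last sequence over $\xi$ is at most
$$\int_0^{G_j/\xi}\min\{2,G_j/y\}\,dy=G_j\big(1+\log(2/\xi)\big).$$
The tolerances sum to at most $6|\mathcal O|\xi_j/P(h)$. The total excess over all actions is at most $B[3M+G_j(1+\log(2/\xi))]\le E_{j+1}$.

*Refreshed backups.* Let $\hat p_{k+1}=p+\beta_{k+1}(\mathbf 1_o)$ be the conditional probability of $o$ at the next selection. The term for $o$ is at most
$$\frac{N_k}k|V^{hao}_{N_k}-V^*(hao)|\le\frac{\xi_j}{P(h)}+2|u_k(\mathbf 1_o)|+2|\beta_{k+1}(\mathbf 1_o)|+\hat p_{k+1}d_{N_k}.$$
Apply (6) to $Y_{k+1}=\mathbf 1_o(\omega_{k+1})d_{N_k}$. Each $d_i$ occurs at most once in $\sum_kY_{k+1}$, so
$$\sum_k\hat p_{k+1}d_{N_k}\le2G_j+4\lambda\le6G_j.$$
The tolerances again sum to at most $6|\mathcal O|\xi_j/P(h)$. The total excess is at most $B(5M+6G_j)\le E_{j+1}$.

This completes the induction. Lemma 2(b) at the root gives $\mathrm{Loss}_n\le\varepsilon/2+G_D/n$ for all $n$. With $y_j=\eta_jG_j$, it therefore suffices that
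$$n\ge2KM\Lambda^{D-1}y_D/\varepsilon,$$
where
$$y_1=K^6e^{2C_0},\qquad y_{j+1}=K^6\exp\big(C_0(1+6B\ell y_j/\Lambda)\big).$$
If $\Lambda\ge6B\ell y_1$, then $y_j\le y_1$ for all $j$. This gives (4) in both theorems.

In general, $y_{j+1}\le e^{Ay_j}$ with $A=C'(1+\ell/\Lambda)$, where $C'$ depends only on $B$. Since $2A\le e^A$ and $y_j\ge1$, we have $2Ay_{j+1}\le\exp(2Ay_j)$. Hence $y_D\le\exp^{(D-1)}(2Ay_1)$. This gives (3) and its refreshed version. ∎

### D Proof of Theorem 3

Give each chain node its own independent uniform variables $U_1,U_2,\dots$, and let it select *go* at visit $t$ when $U_t\le\pi_{t-1}(\textit{go})$. Nodes in state $0$ always have value zero, so every *stop* target is zero. The sequence of *go* targets at height $j$ depends only on the uniforms at smaller heights. We may therefore condition on it.

Let $Z_k(\rho)=\#\{t\le k:U_t\le\rho\}$. Doob's inequality for the reversed martingale $Z_k/k$ gives
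$$\Pr(\exists k:Z_k(\rho)>\alpha k)\le\rho/\alpha.\tag{11}$$

**Lemma 4.** *Consider a two-action node with any $\eta>0$, zero* stop *targets, and deterministic successive* go *targets $c_k\le g$, where $g>0$. Suppose that $c_k\le0$ for $k\le m$, and that $\eta\sum_{k\le m}c_k\le-3x$ with $x\ge2$. Put $r=\lfloor1/(\eta g)\rfloor$ and $m'=\lceil(r+1)e^x\rceil$. With probability at least $1-14/x$:*

*(a) $\sum_{t=1}^kV_t\le gk/2$ for all $k\le m'$;*

*(b) $\Psi_t(\text{stop})\ge\Psi_t(\text{go})$ for all $t\le e^x$.*

*Proof.* Replace $c_k$ by zero for $k>m+r$. We will show that, on the event constructed below, none of the replaced targets is used by time $m'$.

At most $r$ targets are now positive. If $r\ge1$, then $\eta g\le1$, so each has $e^{\eta c_k}-1\le2\eta g$. Let $O_t=(W_t-1)^+$. Convexity in (2) gives
$$\sum_{t\le k}p_tO_{t-1}\le\sum_{t\le k}p_t(e^{\eta q_t}-1)^+\le2.\tag{12}$$
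The conditional mean of $p_t$ is at least $1/2$, so $\mathbb E\sum_tO_t\le4$.

By (2), the conditional mean increment of $1/w_t(\textit{stop})$ is exactly $1-1/W_{t-1}$. This reciprocal starts at $2$ and stays positive, so $\mathbb E\sum_{t<k}(1/W_t-1)\le2$ for every $k$. Also $(\log(1/W_t))^+\le1/W_t-1+O_t$. Thus
$$S:=\sum_{t\ge0}(\log(1/W_t))^+\quad\text{satisfies}\quad\mathbb ES\le6,$$
and $S\le x-1$ with probability at least $1-12/x$.

On that event, once *go* has been selected $l\ge m$ times, (2) gives
$$\pi_t(\textit{go})\le\tfrac12\exp\Big(\eta\sum_{k\le l}c_k+S\Big)\le\rho:=e^{-2x}.$$
So $Z_k=Z_k(\rho)$ bounds the number of *go* selections after the $m$-th that occur by time $k$. By Markov's inequality and (11), the conditions
$$Z_{\lfloor e^x\rfloor}=0,\qquad Z_{m'}\le r,\qquad Z_k\le k/4\ \text{ for all }k$$
all hold except with probability $3e^{-x}+4\rho\le2/x$. The second condition ensures that no replaced target is used by time $m'$.

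Before *go* is selected for the $(m+1)$-th time, all targets are nonpositive. During that period $W_t\le1$ and $w_t(\textit{stop})\ge1/2$. Together with the first condition, this proves (b).

For (a), the values in that period are nonpositive. Later *go* steps contribute at most $gZ_k\le gk/4$. At a later *stop* step we have $p_t\ge1/2$, so
$$\eta V_t\le O_t=(1-p_t)O_{t-1}\le p_tO_{t-1}.$$
By the first inequality in (12), these steps contribute at most $2g\rho Z_k\le gk/4$. ∎

Write $V_t^j$ for the value of the chain node at height $j$. By (1), the $k$-th *go* target at height $j+1$ is
$$c_k=g_{j+1}-\frac\gamma k\sum_{t=1}^k(g_j-V_t^j).\tag{13}$$
By induction on $j$, all targets and values at height $j$ are at most $g_j$. We construct deterministic integers $m_j$ for which, with constant probability,
$$\sum_{t=1}^k(g_j-V_t^j)\ge\frac{g_j}{32}\min\{k,m_j\}\quad\text{for all }k.\tag{14}$$
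The summands are nonnegative, so it suffices to check $k\le m_j$. Put $y_j=\eta_jg_jm_j$.

*Height one.* Take $m_1=\lceil1/(4\eta_1g_1)\rceil$, so that $y_1\ge1/4$. By (11), with probability at least $1/9$ we have $Z_k(2/3)\le3k/4$ for all $k$. Since $W_t\ge1$ at this node,
$$\pi_{t-1}(\textit{go})\le\tfrac12e^{1/4}\le\tfrac23\quad\text{for }t\le m_1.$$
So for $k\le m_1$, at least a quarter of the first $k$ steps select *stop*. If $m_1=1$, then $V_1^1=0$. Otherwise $\eta_1g_1<1/4$, and each of these *stop* steps has
$$\eta_1V_t^1\le W_t-1\le\tfrac23(e^{\eta_1g_1}-1)\le\tfrac78\eta_1g_1.$$
In both cases (14) holds.

*From height $j$ to $j+1$.* Suppose that (14) holds. For $k\le Jm_j$, (13) gives
$$c_k\le\frac{\gamma g_j}{64J}-\frac{\gamma g_j}{32}\min\Big\{1,\frac{m_j}k\Big\}\le-\frac{\gamma g_j}{64}\min\Big\{1,\frac{m_j}k\Big\}.$$
We have $\sum_{k\le Jm_j}\min\{1,m_j/k\}\ge m_j\log J$ and $\eta_{j+1}\ge\eta_j/\Lambda$. So Lemma 4 applies with $m=Jm_j$, $g=g_{j+1}$ and $x=x_{j+1}:=4\chi y_j$. Its part (a) gives (14) at height $j+1$ with $m_{j+1}=m'$, and then $y_{j+1}\ge e^{x_{j+1}}$.

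Consequently $x_2\ge\chi\ge56$ and $x_{j+1}\ge e^{x_j}$ for $j\ge2$. The conditional failure probabilities sum to at most $\sum_j14/x_j\le1/2$. With probability at least $1/18$, Lemma 4(b) therefore holds at the root. On this event *stop* is recommended for all $n\le e^{x_D}$, and $e^{x_D}\ge\exp^{(D-1)}(\chi)$. Its loss is $g_D$. ∎

### E Proof of Theorem 4

Let $L=\log^{(D-1)}n$, and take $n$ large enough that $L\ge56$.

*Lower bounds on the loss.* Theorem 3 with $J=\lceil\exp(768\Lambda L/\gamma)\rceil$ gives $\mathcal R_n(\Lambda)\ge e^{-C\Lambda L}$.

For a second bound, let *stop* at the root be worth zero. Let *go* lead to absorbing states of value $1$ or $-1$, with probabilities $(1+\zeta)/2$ and $(1-\zeta)/2$, and use the exact heuristic. The two problems with $\zeta=\pm1/(4\sqrt n)$ differ only through at most $n$ coin tosses. By Pinsker's inequality, the laws of the two runs are within total variation $1/2$. On one of them the recommendation is wrong with probability at least $1/4$. Hence $\mathcal R_n(\Lambda)\ge\gamma/(16\sqrt n)$.

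*Upper bounds on the loss.* The proof of Theorem 1 remains valid when $K$ and $|\mathcal O|$ are only upper bounds. Since $\mathcal R_n$ is nonincreasing in $\Lambda$, we may assume that $\Lambda\le\Lambda_n$. Take $\varepsilon=\delta=e^{-c\Lambda L}\ge n^{-c}$. For small $c$ and large $n$, the right side of (3) is at most
$$n^{2c}(\log n)^{O(1)}\exp^{(D-1)}(L/2).$$
As $\exp^{(D-1)}(L/2)\le\sqrt n$, this is at most $n$. Thus $\mathcal R_n(\Lambda)\le3e^{-c\Lambda L}$, which gives the stated bound after decreasing $c$.

If $D\ge3$, then $\exp^{(D-1)}(L/2)\le e^{\sqrt{\log n}}$. Take $\Lambda=C'\Lambda_n$ with $C'$ large enough that the argument of the tower in (3) is at most $L/2$ for all $\varepsilon\ge n^{-1/2}$. For each fixed $\tau\in(0,1/2)$, (3) then holds for large $n$ with $\varepsilon=\delta=n^{-1/2+\tau}$. Together with the second lower bound, this gives $\mathcal R_n(\Lambda)=n^{-1/2+o(1)}$ for all $\Lambda\ge C'\Lambda_n$. ∎

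## References

- M. G. Azar, V. Gómez and H. J. Kappen. Dynamic policy programming. *JMLR*, 2012.
- V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters*, 1997.
- P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *JMLR*, 2003.
- M. Hoerger, M. Sudrajat and H. Kurniawati. Vectorized online POMDP planning. arXiv:2510.27191, 2025.
- E. Kim, Y. Karunanayake and H. Kurniawati. Reference-based POMDPs. *NeurIPS*, 2023.
- E. Kim and H. Kurniawati. Partially Observable Reference Policy Programming: solving POMDPs sans numerical optimisation. arXiv:2507.12186, 2025.
- S. Klein, S. Weissmann and L. Döring. Beyond stationarity: convergence analysis of stochastic softmax policy gradient methods. *ICLR*, 2024.
- D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous POMDP planning. arXiv:2605.07703, 2026.
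- G. Li, Y. Wei, Y. Chi and Y. Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.
- Y. Liang, E. Kim, J. A. Knoll, W. Thomason, Z. Kingston, L. E. Kavraki and H. Kurniawati. Think fast and far: long-horizon online POMDP planning via rapid state sampling. arXiv:2606.04355, 2026.
- S. Mannor and J. N. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
- L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
- M. Painter, M. Baioumy, N. Hawes and B. Lacerda. Monte Carlo tree search with Boltzmann exploration. *NeurIPS*, 2023.
- D. Shah, Q. Xie and Z. Xu. Nonasymptotic analysis of Monte Carlo tree search. *Operations Research*, 2022.
- C. Xiao, R. Huang, J. Mei, D. Schuurmans and M. Müller. Maximum entropy Monte-Carlo planning. *NeurIPS*, 2019.
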